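# Towards Optimally Sparse Evolvable Learnware Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

The evolvable specification of Liu, Tan, and Zhou (2024) records the loss of a model on each of the $C$ tasks in a learnware market. To keep it short, their approach ELSI arranges the tasks in a tree and stores one number for each pruned subtree. The tree depends on the tasks alone and must serve every model. We ask how short such a tree can make the specifications when every loss must be kept within $\epsilon$.

For the Gaussian kernel in input dimension $o(\log C)$, with tasks described by $n$ weighted points, we determine the exponent exactly. Unless $1/\epsilon$ is an integer, the optimal worst-case length is $C^{1-1/d+o(1)}$ with $d=\min\{n,\lfloor1/\epsilon\rfloor\}$. Once the dimension is a large multiple of $\log C$, $d$ becomes $\Theta(1/\epsilon^2)$. For arbitrary bounded kernels and shallow trees whose anchors may be mixtures of tasks, $d$ lies within $1$ of $1/\epsilon^2$. In contrast, the hierarchical $k$-medoids tree of ELSI can require length $\Omega(C/\log^2C)$, even on the real line.

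## 1 Introduction

The *learnware paradigm* (Zhou 2016; Zhou and Tan 2024) lets users reuse trained models without anyone disclosing raw data. Each model comes with a Reduced Kernel Mean Embedding (RKME), a small weighted point set summarizing its training task. Earlier studies identify models by comparing these summaries with the user's task (Wu et al. 2023) and reduce the number of learnwares examined (Xie et al. 2023).

Liu, Tan, and Zhou (2024) observed that every RKME can also serve as a test set for every other model. This gives each model $f$ an *evolvable specification* $L_f\in\mathbb R^C$, which gains one entry per submission. To contain this growth, their approach ELSI clusters the RKMEs into an *RKME indexed tree* and replaces all losses in a pruned subtree by the loss at its anchor. The number of remaining entries governs the cost of storing and hashing $L_f$, but it is not analyzed there. This leaves two questions:

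- *How sparse can a single tree make the specifications of all models, including those it has never seen?*
- *Does clustering by distance find such a tree?*

The closest earlier work concerns range searching. Any $C$ points in $\mathbb R^d$ have a partition tree in which every hyperplane crosses about $C^{1-1/d}$ nodes (Chazelle and Welzl 1989; Matoušek 1992). This does not apply to RKMEs, which lie in an infinite-dimensional space even when the inputs are real numbers. Kalavas and Psarros (2026) obtain sublinear bounds in high dimension for balls with a margin $\epsilon$, through a lemma that saves $\Theta(\epsilon^2/\log(1/\epsilon))$ in the exponent. We know of no earlier result that determines such an exponent, or its leading constant.

By analogy with the classical bound, call $d$ the *effective dimension* when the optimal worst-case length is $C^{1-1/d+o(1)}$. Our contributions are as follows:

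- For the Gaussian kernel in input dimension $o(\log C)$, the effective dimension is **exactly $\min\{n,\lfloor1/\epsilon\rfloor\}$** whenever $1/\epsilon$ is not an integer. The optimal tree has ELSI's format and is built in polynomial time (Theorems 4.1 and 5.1).
- For arbitrary bounded kernels the effective dimension is $\Theta(1/\epsilon^2)$, and the Gaussian kernel already reaches this order in dimension $O_\epsilon(\log C)$. With mixture anchors and logarithmic depth, it lies **between $\epsilon^{-2}-1$ and $\epsilon^{-2}+1$** for the worst kernel (Theorems 4.2 and 5.1).
- Hierarchical $k$-medoids gives no polynomial saving in the worst case, even when every clustering step is solved exactly (Theorem 5.2).

**Organization.** Sections 2 and 3 fix the tools and the problem. Section 4 builds the trees, Section 5 proves the lower bounds, and Section 6 states what remains open.

## 2 Preliminary

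**Reduced Kernel Mean Embedding.** Let $k$ be a kernel on $\mathcal X$ with $k(x,x)\le1$. Let $\mathcal H_k$ be its reproducing kernel Hilbert space and put $\phi(x)=k(x,\cdot)$. The $c$-th RKME consists of at most $n$ points $z_{c,j}\in\mathcal X$ with nonnegative weights $\beta_{c,j}$ summing to one. We identify it with
$$\mu_c=\sum\nolimits_j\beta_{c,j}\phi(z_{c,j}),\qquad \|\mu_c\|\le1 .$$
For the Gaussian kernel on $\mathcal X\subseteq\mathbb R^D$, we rescale the inputs so that $k(x,y)=e^{-|x-y|^2}$. Then $\|\phi(x)-\phi(y)\|\le\sqrt2\,|x-y|$.

**Maurey's Lemma** (Pisier 1981). A convex combination of vectors of norm at most one is within $1/\sqrt J$ of an average of $J$ of them, with repetitions allowed. Indeed, $J$ independent draws have mean squared error at most $1/J$. The method of conditional expectations finds such an average deterministically.

**Enclosing Balls.** A finite set in a Hilbert space has a smallest enclosing ball, whose center lies in the convex hull of the set. For nonempty $S\subseteq[C]$, we write $y_S$ and $\mathrm{rad}(S)$ for the center and radius belonging to $\{\mu_c:c\in S\}$.

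## 3 Formulation

**Submitting Stage.** The market holds $C\ge2$ learnwares $(f_c,\mu_c)$, and the loss $\ell$ is a metric on labels. The evolvable specification of a model $f$ is
$$L_{f,c}=\sum\nolimits_j\beta_{c,j}\,\ell\big(f(z_{c,j}),f_c(z_{c,j})\big),\qquad c\in[C].$$

Let $h$ be the common ground-truth function and put $v_f(x)=\ell(f(x),h(x))$. We call $f$ *admissible* if $v_f\in\mathcal H_k$ and $\|v_f\|\le1$. This is the norm condition of Liu, Tan, and Zhou (2024, Theorem 4.1) for the pair $(f,h)$, with losses measured in units of their $U\sqrt{B_{\mathcal H}}$. Like them, we treat each $f_c$ as correct on its own RKME points. Hence
$$L_{f,c}=\langle v_f,\mu_c\rangle,\qquad 0\le v_f\le1 .\tag{1}$$
If instead each $f_c$ has weighted error at most $\xi$ on its points, the equality in (1) holds up to $\xi$. All our upper bounds then hold with accuracy $\epsilon+2\xi$.

An *index tree* $\mathcal T$ is a rooted tree of subsets of $[C]$. Its root is $[C]$, the children of a node partition that node, and its leaves are singletons. Each node $S$ has an *anchor* $a_S$ in the simplex $\Delta^C$, that is, a mixture of tasks. A leaf is anchored at its own task.

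In an *ELSI tree*, each inner node $S$ is anchored at a single task $c\in S$, and $\{c\}$ is one of its children. This is the format of the RKME indexed tree. We also allow the root to have no anchor, as in the original, in which case it is never pruned.

**Deploying Stage.** A *pruning* is a partition of $[C]$ into nodes of $\mathcal T$, and its *length* is the number of parts. It stores the single number $a_S^\top L_f$ for each part $S$. It is *$\epsilon$-accurate* for $f$ if
$$|L_{f,c}-a_S^\top L_f|\le\epsilon\qquad\text{for every part $S$ and every } c\in S .$$
Equivalently, ELSI's score $w^\top L_f$ is preserved within $\epsilon$ for every user weight vector $w\in\Delta^C$. Identification from such prunings therefore returns a model whose score is within $2\epsilon$ of the best. We study
$$\Lambda_\epsilon(\mathcal T)=\max_{f\text{ admissible}}\ \min\{\text{length of an $\epsilon$-accurate pruning for } f\}.$$
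The tree may depend only on the RKMEs and on $\epsilon$, while the pruning may depend on $L_f$.

## 4 Our Approach

Sections 4.1 and 4.2 state the guarantees and explain the ideas. Section 4.3 gives the constructions and proofs.

### 4.1 Sparse Specifications for the Gaussian Kernel

**Theorem 4.1.** *Let $k$ be the Gaussian kernel on $\mathcal X\subseteq\mathbb R^D$, let $\epsilon\in(0,1)$, and put $d=\min\{n,\lfloor1/\epsilon\rfloor\}$. Every market has an ELSI tree with*
$$\Lambda_\epsilon(\mathcal T)\le K^D\,C^{1-1/d}\log_2C ,$$
*where $K$ depends only on $\epsilon$. For fixed $\epsilon$, the tree is computed deterministically in polynomial time.*

Theorem 5.1(i) shows that this exponent is optimal unless $1/\epsilon$ is an integer. For $D=o(\log C)$ and large $n$, the optimal length is therefore a staircase. It is $C^{o(1)}$ for $\epsilon>1/2$, then $C^{1/2+o(1)}$ for $1/3<\epsilon<1/2$, then $C^{2/3+o(1)}$ for $1/4<\epsilon<1/3$, and so on.

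The reason is that, in low dimension, an admissible loss is large at only a few places. We repeatedly group tasks that put mass $1/(d+1)$ at the same places. After $d-1$ rounds, mass $2/(d+1)$ is still uncontrolled, which is twice what we can afford. The Hilbert norm recovers this factor of two: once the heaviest spatial cluster of a measure is removed, the remainder has norm at most about half the original mass. Sorting by that cluster costs no further power of $C$.

### 4.2 Removing the Dimension: Arbitrary Kernels

Theorem 4.1 says nothing when $D$ is large compared with $\log C$. A polynomial saving is nevertheless possible for every kernel.

**Theorem 4.2.** *Let $k(x,x)\le1$ and $\epsilon\in(0,1)$. With absolute implied constants, every market has*

*(a) an index tree of depth at most $2\lceil\log_2C\rceil$ with $\Lambda_\epsilon(\mathcal T)=O\big(C^{1/(1+\epsilon^2)}\log C\big)$;*

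*(b) an ELSI tree with $\Lambda_\epsilon(\mathcal T)=O\big(C^{1/(1+\epsilon^2/4)}\log^2C\big)$.*

The corresponding effective dimensions are $\epsilon^{-2}+1$ and $4\epsilon^{-2}+1$. Theorem 5.1(ii) gives the lower bound $\lceil\epsilon^{-2}\rceil-1$ in both cases.

The construction extracts clusters that are large for their radius. A cap of a ball fits inside a smaller ball, a fact that also drives the data-dependent hashing of Andoni and Razenshteyn (2015). Consequently, no model can deviate on much of an extracted cluster.

### 4.3 Detailed Procedure and Proofs

**From Orders to Trees.** We use the standard passage from a path to a partition tree (Chazelle and Welzl 1989). The *oscillation* of a vector on a set is its maximum minus its minimum there.

**Lemma 4.3.** *Suppose the tasks are ordered so that, for each admissible $f$, the order can be cut into at most $I$ intervals on each of which $L_f$ has oscillation at most $\epsilon$. Then some ELSI tree has $\Lambda_\epsilon\le2I\log_2C$.*

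*Proof.* Starting from $[C]$, anchor each interval at its median. Give it as children the median and the nonempty intervals to its left and right. The inner nodes occupy at most $\log_2C$ levels.

Given $f$, split exactly those nodes that straddle a cut. There are at most $I-1$ of them per level, and each split adds at most two parts. Every resulting part lies inside one interval, together with its anchor. ∎

**Splitting by Frequent Patterns.** We will encode each task by a word $\sigma_c$ of length $J$. An *$r$-pattern* prescribes the letters at $r$ positions. Algorithm 1 follows the frequent-subset argument behind the sunflower lemma (Erdős and Rado 1960) and spread approximations (Kupavskii and Zakharov 2024).

Algorithm 1: Split(A, F, i)

```
Input: Tasks A, fixed positions F, level i; constants d, r, N = C^(1/d).
Output: A partition of A into cells.
1: if i = d - 1 then output A as a deep cell with fixed positions F; return.
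2: R <- A.
3: while some r-pattern on positions outside F matches at least |A|/N tasks of R do
4:     Let A' be those tasks and F' the positions of the pattern.
5:     R <- R \ A';  Split(A', F ∪ F', i + 1).
6: end while
7: if R is nonempty then output R as a light cell with fixed positions F.
```

The words in a cell agree on its fixed positions. We call the other positions *free*.

**Lemma 4.4.** *Split$([C],\emptyset,0)$ produces at most $dC^{1-1/d}$ cells, and each deep cell has $(d-1)r$ fixed positions. Given a set $W$ of letters, call a task exceptional if it lies in a light cell and has letters of $W$ in at least $r$ free positions. At most $d\,2^J|W|^rC^{1-1/d}$ tasks are exceptional.*

*Proof.* Each call makes at most $N$ recursive calls and outputs at most one cell itself. So there are at most $\sum_{i<d}N^i\le dN^{d-1}=dC^{1-1/d}$ cells. Each level fixes $r$ new positions.

An exceptional task matches one of at most $2^J|W|^r$ patterns on free positions. In the light cell left over from $A$, each such pattern matches fewer than $|A|/N$ tasks. The sets $A$ at any one level are disjoint, so summing over levels gives at most $d\,2^J|W|^rC/N$. ∎

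**Marked Sites.** For the Gaussian kernel, fix $\eta\in(0,1)$. Among all RKME points in the market, choose a maximal subset $Z$ with pairwise distances at least $\eta$, and call its elements *sites*. Every RKME point is within $\eta$ of a site. By comparing volumes, a ball of radius $t$ contains at most $Q(t)=(1+2t/\eta)^D$ sites. Put $\rho=\sqrt{\ln(2/\eta^2)}$, so that $k(x,y)\le\eta^2/2$ whenever $|x-y|>\rho$.

**Lemma 4.5.** *For admissible $f$, the set of marked sites $W_f=\{z\in Z:v_f(z)>\eta\}$ has at most $2Q(\rho)/\eta^2$ elements.*

*Proof.* Apply Cauchy–Schwarz and separate near pairs from far pairs:
$$\eta^2|W_f|^2\le\Big\|\sum_{z\in W_f}\phi(z)\Big\|^2\le|W_f|\,Q(\rho)+\frac{\eta^2}{2}|W_f|^2 .\qquad∎$$

**Proof of Theorem 4.1.**

*Case 1: $d=\lfloor1/\epsilon\rfloor$.* Here $\epsilon>1/(d+1)$. Set
$$\eta=\tfrac18\Big(\epsilon-\tfrac1{d+1}\Big),\qquad r=\lceil\eta^{-2}\rceil,\qquad J=(d+1)r .$$
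Apply Maurey's lemma to each $\mu_c$ and move the $J$ chosen points to their nearest sites. This gives a word $\sigma_c\in Z^J$ such that, for every admissible $f$,
$$|L_{f,c}-G_c|\le(1+\sqrt2)\eta\le3\eta,\qquad\text{where } G_c=\frac1J\sum_{j=1}^Jv_f(\sigma_{c,j}).\tag{2}$$

Run Algorithm 1 on these words. A task in a deep cell has $2r$ free positions. Link two of them if their letters are within distance $\rho$, and choose a largest connected component. Call this component, together with its letters, the *head* of the task.

Order the tasks cell by cell, keeping tasks with equal heads consecutive inside each deep cell. This order does not depend on $f$. It is computed in polynomial time, since at most $2^JC$ patterns occur.

Now fix an admissible $f$. Cut the order

- between cells;
- on both sides of every task that is exceptional for $W_f$;
- on both sides of every group of equal heads whose head contains a marked site.

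The fixed positions contribute a constant to $G_c$ throughout a cell. It remains to bound the contribution of the free positions on each resulting interval.

In a light cell, a non-exceptional task has fewer than $r$ marked free letters. Since $0\le v_f\le1$, its free positions contribute between $0$ and $r/J+\eta=1/(d+1)+\eta$.

In a deep cell, suppose the head of task $c$ has $b$ positions. The other components have sizes $b_i\le b$ with $\sum_ib_i=2r-b$, and letters in different components are more than $\rho$ apart. Hence
$$\Big\|\sum_{j\text{ free, outside the head}}\phi(\sigma_{c,j})\Big\|^2\le\sum_ib_i^2+(2r)^2\frac{\eta^2}2\le b(2r-b)+2r^2\eta^2\le r^2(1+\eta)^2 .$$
These positions therefore contribute between $0$ and $1/(d+1)+\eta$. On each interval, the contribution of the head is either constant or confined to $[0,\eta]$.

Thus $G$ has oscillation at most $1/(d+1)+2\eta$ on every interval. By (2), $L_f$ has oscillation at most $1/(d+1)+8\eta=\epsilon$.

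To count the intervals, note that all letters of a head lie within $J\rho$ of one another. So at most $|W_f|(Q(J\rho)+1)^J$ possible heads contain a marked site. By Lemma 4.4, the number of intervals is at most
$$dC^{1-1/d}\Big(1+2^{J+1}|W_f|^r+2|W_f|\big(Q(J\rho)+1\big)^J\Big).$$
By Lemma 4.5, this is at most $K_0^DC^{1-1/d}$, where $K_0$ depends only on $\epsilon$. Lemma 4.3 completes this case.

*Case 2: $d=n<\lfloor1/\epsilon\rfloor$.* Set $\eta=\epsilon/(2d+5)$, $r=1$ and $J=d$. Pad each RKME to $d$ points with zero weights. Encode each weighted point by a letter $(z,\beta)$, where $z$ is its nearest site and $\beta$ is its weight rounded down to a multiple of $\eta$. The sum $G_c$ of $\beta v_f(z)$ over the letters of task $c$ is within $(d+2)\eta$ of $L_{f,c}$.

Run Algorithm 1. A deep cell now has one free position. Order the tasks cell by cell, grouping each deep cell by its free letter.

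Given $f$, mark the letters whose site lies in $W_f$. There are at most $|W_f|(1+1/\eta)$ of them. Cut between cells, around exceptional tasks, and around groups with a marked free letter. On each interval, the free contribution to $G_c$ is constant or confined to $[0,\eta]$. So $L_f$ has oscillation at most $(2d+5)\eta=\epsilon$.

Since $d\le1/\epsilon$, Lemmas 4.4 and 4.5 again give at most $K_0^DC^{1-1/d}$ intervals, with $K_0$ depending only on $\epsilon$. Lemma 4.3 applies. ∎

**Proof of Theorem 4.2.** Put $\lambda=\ln C/(1+\epsilon^2)$ and
$$P=e^\lambda=Ce^{-\lambda\epsilon^2}=C^{1/(1+\epsilon^2)} .$$
Starting from $R=[C]$, repeatedly remove from $R$ a nonempty cluster $S\subseteq R$ that maximizes
$$|S|\,e^{-\lambda\,\mathrm{rad}(S)^2}.\tag{3}$$
Comparing $S$ with $R$, whose radius is at most one, gives $|S|\ge|R|/P$. The number of clusters is therefore $M\le1+P\ln C$.

Let $\|v\|\le1$ and $T=\{c\in S:\langle v,\mu_c-y_S\rangle>\epsilon\}$. Every $c\in T$ satisfies
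$$\|\mu_c-y_S-\epsilon v\|^2\le\mathrm{rad}(S)^2-2\epsilon^2+\epsilon^2 .$$
If $T$ is nonempty, it follows that $\mathrm{rad}(T)^2\le\mathrm{rad}(S)^2-\epsilon^2$. Maximality in (3) then gives $|T|\le e^{-\lambda\epsilon^2}|S|$.

Call $c\in S$ an *outlier* for $f$ if $|L_{f,c}-\langle v_f,y_S\rangle|>\epsilon$. Taking $v=\pm v_f$ and summing over clusters shows that each admissible $f$ has at most $2P$ outliers.

For (a), place a balanced binary tree above the clusters and another inside each cluster. Anchor all inner nodes within a cluster $S$ at a mixture representing $y_S$, and anchor the higher nodes arbitrarily. Given $f$, start from the partition into clusters and split every inner node containing an outlier. The result is $\epsilon$-accurate and has length at most $M+2P\lceil\log_2C\rceil$.

For (b), form the clusters with $\epsilon/2$ in place of $\epsilon$, and order the tasks cluster by cluster. Cutting between clusters and around outliers gives at most $M+4P$ intervals of oscillation at most $\epsilon$. Apply Lemma 4.3. ∎

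**Running Time.** The maximization in (3) can be restricted to balls centered at averages of $q$ RKMEs. By Maurey's lemma, any set $T$ lies in such a ball of squared radius at most $\mathrm{rad}(T)^2+3/\sqrt q$. The same proof then loses a factor of at most $C^{3/\sqrt q}$. Given the Gram matrix of the RKMEs, the construction takes time $C^{q+O(1)}$.

## 5 Evaluation on Worst-Case Markets

In this section labels are real, $\ell$ is the absolute loss, and $h=f_1=\dots=f_C=0$. Every nonnegative function in the unit ball of $\mathcal H_k$ is then an admissible model.

### 5.1 Markets That Are Hard for Every Tree

The following construction adapts the classical grid example of range searching.

**Theorem 5.1.** *Let $d\ge1$ be an integer and $\epsilon>0$, and consider any one of these settings:*

*(i) $\epsilon<1/d$, the Gaussian kernel on $\mathbb R$, and $d$-point RKMEs;*

*(ii) $\epsilon<1/\sqrt d$, a linear kernel, and one-point RKMEs;*

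*(iii) $\epsilon<1/\sqrt{ed}$, the Gaussian kernel on the nonnegative orthant in a suitable dimension $O_{d,\epsilon}(\log C)$, and one-point RKMEs.*

*For every $C\ge2$ there is a market in which every ELSI tree has $\Lambda_\epsilon\ge C^{1-1/d}/(2d)$, and every index tree of depth $H$ has $\Lambda_\epsilon=\Omega_{d,\epsilon}(C^{1-1/d}/H^d)$.*

*Proof.* Let $g$ be $1/d$, $1/\sqrt d$ or $1/\sqrt{ed}$ in the three settings, and put $\theta=(g-\epsilon)/2$. Let $N=\lceil C^{1/d}\rceil\le2C^{1/d}$, and name the tasks by distinct words $c\in[N]^d$. We construct admissible models $f_{l,i}$, for $l\in[d]$ and $i\in[N]$, such that
$$L_{f_{l,i},c}\ge g\ \text{ if }c_l=i,\qquad L_{f_{l,i},c}\le\theta\ \text{ otherwise.}\tag{4}$$

(i) Choose points $z_{l,i}\in\mathbb R$ so far apart that the kernel is at most $\theta$ between any two. Take $\mu_c=\frac1d\sum_l\phi(z_{l,c_l})$ and $f_{l,i}=\phi(z_{l,i})$.

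(ii) Let $\mathcal X$ be the nonnegative part of the unit ball of $\mathbb R^{dN}$. Task $c$ is the point $d^{-1/2}\sum_le_{l,c_l}$, and $f_{l,i}(x)=x_{l,i}$.

(iii) Draw $N$ uniformly random words of length $m=\lceil4\theta^{-2}\ln N\rceil$ over $\lceil2/\theta\rceil$ letters. By Hoeffding's inequality, two of them agree in more than $\theta m$ places with probability at most $e^{-m\theta^2/2}\le N^{-2}$. So for some draw no pair does. The normalized one-hot encodings $u_1,\dots,u_N$ of these words are nonnegative unit vectors with pairwise inner products at most $\theta$.

Task $c$ is the point $(u_{c_1},\dots,u_{c_d})/\sqrt{2d}$. Writing $x^{(l)}$ for the $l$-th block of $x$, set
$$f_{l,i}(x)=\sqrt2\,\langle u_i,x^{(l)}\rangle\,e^{-|x|^2}.$$
This is a unit functional of the degree-one features in the expansion $k(x,y)=e^{-|x|^2-|y|^2}\sum_j2^j\langle x,y\rangle^j/j!$, so it has norm at most one. Its loss on task $c$ is $\langle u_i,u_{c_l}\rangle/\sqrt{ed}$, which gives (4).

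Now take any tree and order its leaves depth-first, so that every node is an interval. Fix a shortest accurate pruning for each of the $dN$ models. A pruning of length $\Lambda$ makes $\Lambda-1$ cuts in this order.

In an ELSI tree, no part of the pruning for $f_{l,i}$ contains tasks of both kinds in (4). Otherwise one of them would differ from the anchor by at least $g-\theta>\epsilon$. Consecutive tasks have distinct words, so each of the $C-1$ consecutive pairs is cut by some pruning. Hence
$$\Lambda_\epsilon\ge1+\frac{C-1}{dN}\ge\frac C{dN}\ge\frac{C^{1-1/d}}{2d}.$$

In a general index tree, let $p_S(l,i)$ be the mass that $a_S$ puts on tasks with $c_l=i$. If a part $S$ of the pruning for $f_{l,i}$ contains such a task, then
$$2\theta=g-\epsilon\le a_S^\top L_{f_{l,i}}\le p_S(l,i)+\theta .$$
So $p_S(l,i)\ge\theta$. For fixed $S$ and $l$, at most $1/\theta$ letters $i$ satisfy this inequality.

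Put $b=\lfloor(H+1)/\theta\rfloor+1$. A block of $b^d$ consecutive tasks shows at least $b$ distinct letters in some position $l$, and at most $H+1$ nodes contain the block. So for one of these letters $i$, the pruning for $f_{l,i}$ cuts the block. Counting over disjoint blocks gives
$$\Lambda_\epsilon\ge1+\frac{\lfloor C/b^d\rfloor}{dN}\ge\frac{C}{b^d\,dN}.\qquad∎$$

### 5.2 A Market That Is Hard for $k$-Medoids

Algorithm 1 of Liu, Tan, and Zhou (2024) chooses $s$ medoids under the dissimilarity $\|\mu_c-\mu_{c'}\|^2$ and assigns each task to its nearest medoid. The medoids become anchors, and the algorithm recurses on each cluster with its anchor removed.

**Theorem 5.2.** *Fix $s\ge2$ and $\epsilon\in(0,1/2)$. For arbitrarily large $C$, there is a market with the Gaussian kernel on $\mathbb R$ on which this algorithm, using optimal medoids, returns only trees with*
$$\Lambda_\epsilon\ge\frac{C}{4s\log_2^2C}.$$
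*The same market has an ELSI tree with $\Lambda_\epsilon\le4\log_2C$.*

*Proof.* Take an integer $H\ge\epsilon^{-2}$ and put $m=3sH^2+1$. Place widely spaced points on the line: $z_+$, $z_-$, and one point $z_p$ for each nonempty word $p$ over $[s]$ of length at most $H$. For $u\in[s]^H$, define
$$\mu_{u,\pm}=\frac12\phi(z_\pm)+\frac1{2H}\sum_{j=1}^H\phi(z_{u_1\cdots u_j}).\tag{5}$$
For each $u$, the market has one *positive* task $\mu_{u,+}$ and $m-1$ copies of the *negative* task $\mu_{u,-}$. Thus $C=ms^H$.

As the spacing grows, $2H^2$ times the dissimilarity of two tasks tends to
$$H^2\cdot\mathbf 1[\text{their signs differ}]+H-(\text{length of their longest common prefix}).$$
We work with this limit. The argument uses finitely many strict inequalities, so it remains valid for large finite spacing.

Consider a call whose input consists of all tasks with a given prefix of length $j<H$, except for at most $j$ negative ones. The root call has this form. Put $t=H-j$. The next letter divides the input into $s$ branches, each containing negative tasks. We claim that every optimal medoid set has one negative medoid in each branch.

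For a medoid set $A$, let $\psi_A(u)$ be the number of $i\in[t]$ for which no negative medoid shares its first $j+i$ letters with $u$. A negative task with word $u$ costs at least $\psi_A(u)$, because a positive medoid has dissimilarity at least $H^2\ge t$ from it. Equality holds if all medoids are negative.

Summing $\psi_A$ over all negative tasks with the given prefix, including the missing ones, yields
$$\Psi(A)=(m-1)\Big(ts^t-\sum_{i=1}^tn_is^{t-i}\Big),$$
where $n_i\le s$ counts the distinct prefixes of length $j+i$ among the negative medoids. The missing tasks account for at most $H^2$, so $\mathrm{cost}(A)\ge\Psi(A)-H^2$.

If $A^*$ has one negative medoid per branch, then all its $n_i$ equal $s$. Each of the $s^t$ positive tasks costs at most $2H^2$, so $\mathrm{cost}(A^*)\le\Psi(A^*)+2H^2s^t$. Any medoid set $A$ not of this form has $n_1\le s-1$, and hence
$$\mathrm{cost}(A)-\mathrm{cost}(A^*)\ge(m-1)s^{t-1}-H^2-2H^2s^t=H^2(s^t-1)>0 .$$

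This proves the claim. Every task is then strictly nearest to the medoid of its own branch, so the recursive calls have the same form with $j+1$ in place of $j$.

By induction, the $s^H$ positive tasks lie in distinct nodes of depth $H$, each of which also contains negative tasks. The model $\phi(z_+)$ has loss at least $1/2$ on positive tasks and arbitrarily small loss on negative ones. So no accurate part contains tasks of both signs, and the positive tasks fall into distinct parts. Since $H\le\log_2C$,
$$\Lambda_\epsilon\ge s^H=C/m\ge C/(4s\log_2^2C).$$

Finally, the norm of the second term in (5) tends to $1/(2\sqrt H)<\epsilon$. That term therefore contributes between $0$ and $\epsilon$ to any admissible loss. Ordering the tasks by sign and applying Lemma 4.3 with $I=2$ gives the last assertion. ∎

## 6 Conclusion

One tree can shorten the evolvable specifications of all admissible models by a polynomial factor, although clustering by distance may fail to find it. For the Gaussian kernel in low dimension, the optimal exponent is $1-1/\min\{n,\lfloor1/\epsilon\rfloor\}$. In high dimension, the effective dimension grows as $1/\epsilon^2$.

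Two gaps remain. When $1/\epsilon$ is an integer not exceeding $n$, our bounds only place the effective dimension between $1/\epsilon-1$ and $1/\epsilon$. For general kernels and ELSI trees, the leading constant lies between $1$ and $4$.

The results are asymptotic and worst-case. The constant $K$ is large, and the hard markets on the line occupy a region that grows with $C$. The bounds concern the stored length of tree-based specifications, and we do not reduce the number of model evaluations needed to find a pruning.
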